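# Optimal forecasting in nonlinear cointegrating regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a nonparametric cointegrating relation can be forecast a fixed number of periods ahead. The regressor is an exogenous stochastic trend of order $n^d$, $1/2\le d<1$. Its increments have short or long memory, and their innovations have a bounded density and all moments. The regression function is bounded and Hölder continuous of order above $1/2$. With Gaussian equation errors, the minimax excess mean squared forecast error is asymptotic to $Cn^{d-1}\log n$, and we identify $C$. Neither the rate nor the constant improves when any finite number of derivatives is bounded. The bound is attained by averaging an undersmoothed kernel estimate over the predictive distribution of the regressor, with a random bandwidth set by the sojourn time at the forecast origin. This forecast can be computed from the sample alone when the increments are iid, autoregressive of known order, or fractional noise. The constant comes from an exact asymptotic formula for the expected reciprocal sojourn time.

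*JEL Classification:* C14, C22, C53.

*Key words and phrases:* Cointegration, forecasting, kernel regression, local time, long memory, minimax risk, random bandwidth.

## 1 Introduction

The theory of kernel regression on a stochastic trend is well developed for the purpose of estimating the regression function. Pointwise limit theory was given by Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009), and uniform rates by Duffy (2017). Bandi, Corradi and Wilhelm (2016) justified cross-validation for recurrent Markov regressors by an in-sample criterion.

Wang and Phillips (2020; hereafter WP) derived the optimal bandwidth for a regressor of order $n^d$ with short or long memory increments. It is random, being proportional to the power $-1/5$ of the sojourn time. Their criterion conditions on the regressors, because the reciprocal of the limiting local time has infinite mean. Their results cover evaluation points $|x|\le n^{d-\delta_0}$.

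Prediction is one of the motivations in WP, but a forecaster faces a different problem. The relevant point is near the last observation $x_n$, which lies outside that region with probability tending to one. The future value of the regressor is unknown. Moreover, forecast errors are usually averaged over all paths, including those that have just entered a region with few observations. We therefore ask: what is the smallest attainable mean squared forecast error, and which bandwidth attains it?

For linear regression on a unit root process the excess error is of order $1/n$ (Ing and Sin, 2006). Ploberger and Phillips (2003) extended the bound of Rissanen (1986) to parametric models with trends. We have found no corresponding result for nonparametric cointegration, even for the rate.

We consider the model
$$y_t=m(x_t)+\sigma(x_t)u_t, \tag{1.1}$$
with an exogenous regressor and a bounded function $m$ that is Hölder continuous of order above $1/2$. Under the conditions of Section 2 we obtain both the minimax rate and its constant. For example, let $x_t$ be a Gaussian random walk and let the equation errors be iid $N(0,\sigma_0^2)$. The minimax excess error at a fixed horizon $k$ is then asymptotic to
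$$\frac{\sigma_0^2}{2\pi\sqrt{2k}}\,\frac{\log n}{\sqrt n}. \tag{1.2}$$
The factor $\log n$ is the finite sample form of the infinite mean noted by WP, and no forecast can remove it in the minimax sense.

Several ingredients come from earlier work. Averaging a fitted function over residuals is due to Duan (1983) and Brown and Mariano (1984); see Müller, Schick and Wefelmeyer (2006) for stationary autoregressions. Undersmoothing for linear functionals is classical (Goldstein and Messer, 1992). Han, Jana and Wu (2023) showed that slow mixing can add a logarithm to the prediction risk of a finite Markov chain. The difficulty here is that the risk depends on rare paths of a process that need be neither Markov nor Gaussian, and convergence in distribution to local time does not control those paths.

Section 2 states and discusses the results, Section 3 concludes, and Section 4 contains the proofs.

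## 2 Main results

Let $x_t=\sum_{j=1}^t\xi_j$ and $\xi_j=\sum_{i\ge0}\phi_i\eta_{j-i}$. The coefficients satisfy one of the following conditions.

**LM.** $\phi_i\sim c\,i^{-\mu}$ with $c>0$ and $1/2<\mu<1$. Put $d=3/2-\mu$.

**SM.** $\sum_i|\phi_i|<\infty$ and $\sum_i\phi_i\ne0$. Put $d=1/2$.

We make two assumptions on the model.

**A1.** LM or SM holds, and $\phi_0\neq0$. The $\eta_j$ are iid with mean zero, unit variance, a bounded density and finite moments of all orders.

**A2.** $\{u_t\}$ is a martingale difference sequence independent of $\{\eta_j\}$, $Eu_t^2=1$, and $|\sigma(x)|\le\sigma_0$.

Fix a horizon $k\ge1$. Let $\mathcal F_t=\sigma(\eta_j,\,j\le t)$, $z_t=E(x_{t+k}\mid\mathcal F_t)$ and $\Phi_j=\phi_0+\dots+\phi_j$. The error
$$x_{t+k}-z_t=\sum_{j<k}\Phi_j\eta_{t+k-j}$$
is independent of $\mathcal F_t$ and has a bounded density $p$. Write $p_n(v)=p(v-z_n)$.

A *forecast* is any variable measurable with respect to $\mathcal I_n=\mathcal F_n\vee\sigma(y_1,\dots,y_n)$. It may use the law of the regressor, but not $m$. If $m$ were known, the best forecast of $y_{n+k}$ would be
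$$\theta_n=E(y_{n+k}\mid\mathcal I_n)=\int m(v)p_n(v)\,dv.$$
The excess mean squared error of a forecast $\tilde y$ is
$$\mathcal E_n(\tilde y,m)=E(y_{n+k}-\tilde y)^2-E(y_{n+k}-\theta_n)^2=E(\tilde y-\theta_n)^2 .$$

Let $\mathcal H(\beta,B)$ be the set of functions on $\mathbb R$ with $|m(x)|\le B$ and $|m(x)-m(x')|\le B|x-x'|^\beta$. Throughout, $1/2<\beta\le1$. Let $\mathcal S(q,c)$ be the set of smooth functions with $\sup_x|m^{(i)}(x)|\le c$ for $0\le i\le q$.

Finally, let $s_n^2=\operatorname{var}(x_n)$, and let $G$ be fractional Brownian motion with index $d$ and $EG_1^2=1$. Put
$$\Gamma=\max_{[0,1]}G-\min_{[0,1]}G,\qquad r_n=d(1-d)\,E\Gamma\;\frac{s_n\log n}{n}. \tag{2.1}$$

**THEOREM 2.1.** *Suppose **A1** and **A2** hold, with $\sigma(x)\equiv\sigma_0>0$ and $u_t$ iid $N(0,1)$. Let $\mathcal S(q,c)\subset\mathcal M\subset\mathcal H(\beta,B)$ for some $q\ge1$, $c>0$, $B<\infty$ and $1/2<\beta\le1$. Then*
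$$\inf_{\tilde y}\,\sup_{m\in\mathcal M}\mathcal E_n(\tilde y,m)\ \sim\ \sigma_0^2\,r_n\int p^2 . \tag{2.2}$$

**Remark 1.** The right side of (2.2) does not depend on $\mathcal M$. Knowing that ten derivatives of $m$ are tiny gives no first order advantage over knowing that $m$ is bounded and Lipschitz. Under SM, $E\Gamma=2\sqrt{2/\pi}$, so $r_n=s_n\log n/(\sqrt{2\pi}\,n)$, which gives (1.2). Although the total forecast error may grow with the horizon, the part due to estimation falls, because $\theta_n$ averages $m$ over a wider region.

**Remark 2.** Define the sojourn time at the forecast origin by
$$A_n=\tfrac12\,\#\{t\le n:|x_t-x_n|\le1\}.$$
The source of (2.1) is Lemma 4.4, which states that under **A1**
$$EA_n^{-1}\sim r_n . \tag{2.3}$$
The typical order of $A_n^{-1}$ is $s_n/n$, so the mean exceeds it by a logarithm.

The closest results concern persistence. Molchan (1999) related a reciprocal exponential functional of $G$ to its expected maximum. Aurzada, Guillotin-Plantard and Pène (2018) used expected maxima and ranges to study persistence of processes with stationary increments. Mönch (2022) proved that the local time of $G$ at zero is below $\varepsilon$ with probability asymptotic to a multiple of $\varepsilon$. We borrow the idea of summing over time and then using monotonicity. Formula (2.3) concerns the discrete process down to a single visit, and identifies the constant.

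**Remark 3.** The prior used to prove the lower bound does not depend on $n$. That bound and Theorem 2.2 below can therefore be summed over time. Writing $\Gamma_n=\max_{t\le n}x_t-\min_{t\le n}x_t$, we obtain, under the conditions of Theorem 2.1,
$$\inf_{(\tilde y_t)}\sup_{m\in\mathcal M}\sum_{t\le n}\mathcal E_t(\tilde y_t,m)\sim\sigma_0^2\Big(E\Gamma_n\int p^2\Big)\log\frac n{s_n}.$$
This has the form of Rissanen's bound for a model with $E\Gamma_n\int p^2$ parameters and $n/s_n$ observations on each.

We now construct an optimal forecast. Let $\hat m(v)=\sum_{t\le n}W_t(v)y_t$ be the local level estimator, with
$$W_t(v)=K[(x_t-v)/h]\Big/\sum_{s\le n}K[(x_s-v)/h].$$
When the denominator vanishes, all the weight goes to the $x_t$ nearest to $v$.

Let $\hat z_t$ estimate $z_t$. Put $\mathcal T=\{t:n/2\le t\le n-k\}$ and $b=n^{-1/(4\beta)}$, and define
$$\hat y_n=\frac1{\#\mathcal T}\sum_{t\in\mathcal T}\int\hat m\big(\hat z_n+x_{t+k}-\hat z_t+bu\big)K(u)\,du. \tag{2.4}$$

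**A3.** $K$ is a continuous symmetric probability density, nonincreasing on $[0,\infty)$ and supported in $[-1,1]$. The bandwidth $h$ is a function of $x_1,\dots,x_n$ such that
$$c_1A_n^{-\gamma'}\le h\le c_2A_n^{-\gamma},$$
where $c_1,c_2>0$ and $1/(2\beta)<\gamma\le\gamma'<1$.

**A4.** The $\hat z_t$ are $\mathcal F_n$-measurable and, for some $\rho>1/(4\beta)$,
$$P\Big(\max_{n/2\le t\le n}|\hat z_t-z_t|>n^{-\rho}\Big)=O(n^{-1/2}).$$

**THEOREM 2.2.** *Suppose **A1**–**A4** hold. Then*
$$\limsup_{n\to\infty}\ r_n^{-1}\sup_{m\in\mathcal H(\beta,B)}\mathcal E_n(\hat y_n,m)\le\sigma_0^2\int p^2 . \tag{2.5}$$
*If $\sigma(x)\equiv\sigma_0$, then $r_n^{-1}\mathcal E_n(\hat y_n,m)\to\sigma_0^2\int p^2$ uniformly over $\mathcal H(\beta,B)$.*

**Remark 4.** The bandwidth is random, as in WP, but it uses the sojourn time at $x_n$ and a different exponent. For Lipschitz $m$, the choice $h=A_n^{-2/3}$ is first order optimal for every $d$, and it needs no estimate of $m''$ or $\sigma$.

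The reason for undersmoothing is the usual one. Averaging lowers the conditional variance from order $(hA_n)^{-1}$ to order $A_n^{-1}$. It does not in general lower the bias term in $h^2m''$, whose square is of order $A_n^{-4/5}$ at the bandwidth that is optimal for estimation.

**Remark 5.** Condition **A4** always holds with $\hat z_t=z_t$, which is all that Theorem 2.1 needs. For a random walk, $z_t=x_t$ is observed. Section 4.3 verifies **A4** with estimated parameters when $\xi_t$ is an autoregression of known order or fractional noise. In these cases (2.4) uses only the sample, and Theorem 2.1 remains true when forecasts are restricted to functions of the sample that do not use the unknown parameters or the innovation density.

## 3 Conclusion

The infinite mean of reciprocal local time does not prevent an unconditional theory of forecasting. It contributes one logarithm, whose coefficient is determined by the expected range of the limit process. A wide band of bandwidths tied to the current sojourn time attains the resulting bound.

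Our assumptions are restrictive in several ways. The regressor is exogenous, as in WP, and we require more moments of its innovations than they do. Boundedness of $m$ excludes linear trends, and the horizon is fixed. For $\beta\le1/2$ our bias bound is too large, and we do not know whether (2.2) continues to hold.

## 4 Proofs

Condition **A1** is in force throughout, and $C$ denotes a generic constant. Write $N_n(I)=\#\{t\le n:x_t\in I\}$ and $e_n=n/s_n$. Let $L(I,a)$ be the occupation density of $G$ over the time interval $I$, and put $L(a)=L([0,1],a)$.

We use two known facts. First, $s_n^2\sim cn^{2d}$ for some $c>0$, and $x_{\lfloor nt\rfloor}/s_n\Rightarrow G_t$ (Davydov, 1970; Hannan, 1979). Since $E|x_t-x_s|^4\le C|t-s|^{4d}$, the maximal inequality of Móricz (1976) gives $E\Gamma_n^4\le Cs_n^4$. Hence
$$E\Gamma_n\sim s_nE\Gamma . \tag{4.1}$$
Second, for each $a\in\mathbb R$ and each bounded integrable $f$,
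$$e_n^{-1}\sum_{t\le n}f(x_t-s_na)\to_D L(a)\int f \tag{4.2}$$
(Jeganathan, 2004, Theorem 3; see Duffy, 2016, Remark 2.5). Note also that $n^{-1/2}=o(r_n)$.

The first lemma shows that the design is nearly uniform around $x_n$, even when $A_n$ is far below its typical size.

**LEMMA 4.1.** *Fix $0<\epsilon<1$ and let $R=n^{\epsilon/20}$. There are constants $\delta_n\to0$ and events $\Omega_n\in\mathcal F_n$, with $P(\Omega_n^c)=O(n^{-2})$, on which $|z_n-x_n|\le R/2$ and*
$$\big|N_n(I)-|I|A_n\big|\le\delta_n|I|A_n+n^\epsilon \tag{4.3}$$
*for every interval $I\subset[x_n-3R,x_n+3R]$.*

*Proof.* The bound on $z_n-x_n$ follows from Markov's inequality, since $\xi_t$ has all moments.

Let $T=\lceil n^{\epsilon/3}\rceil$. For $t>T$ we have $x_t=\zeta_t+\sum_{j<T}\Phi_j\eta_{t-j}$, where $\zeta_t$ is $\mathcal F_{t-T}$-measurable. Let $q_T$ be the density of the sum and $v_T$ its standard deviation. Since $|\Phi_j|\sim cj^{d-1/2}$, we have $v_T\asymp T^d$. The weights $a_j=\Phi_j/v_T$ satisfy $|a_j|\le CT^{-1/2}$, and $|a_j|\ge cT^{-1/2}$ for $T/2\le j<T$.

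For every $M$ there is an Edgeworth expansion
$$v_Tq_T(v_Tw)=g(w)\{1+P_T(w)\}+O(T^{-M}), \tag{4.4}$$
uniformly in $w$. Here $g$ is the standard normal density, and $P_T$ is a polynomial of bounded degree with coefficients $O(T^{-1/2})$. To verify this, let $\varphi$ be the characteristic function of $\eta_0$ and put $\psi(s)=\prod_{j<T}\varphi(a_js)$. Take $c_0>0$ small and consider three ranges.

- For $|s|\le T^{1/12}$, Taylor's formula gives $\log\psi(s)=-s^2/2+\Pi_T(s)+O(T^{-M-1})$. The polynomial $\Pi_T$ has bounded degree and contains only powers $s^i$ with $i\ge3$, with coefficients $O(T^{1-i/2})$. Thus $\Pi_T(s)=O(T^{-1/4})$, and $e^{\Pi_T}$ can be replaced by a Taylor polynomial with error $O(T^{-M-1})$.
- For $T^{1/12}<|s|\le c_0T^{1/2}$, we have $|\psi(s)|\le e^{-s^2/4}$.
- For larger $|s|$, at least $T/3$ factors have modulus below a constant less than one. Retaining two of them and using $\varphi\in L^2$ shows that the integral of $|\psi|$ over this range is exponentially small.

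Fourier inversion gives (4.4).

Now $R\log n/v_T\to0$. Applying (4.4) separately for $|w|\le\log n$ and $|w|>\log n$, with $M$ large, yields
$$|q_T(y+y')-q_T(y)|\le o(1)\,q_T(y)+O(n^{-4}),$$
uniformly in $y$ and $|y'|\le4R$. Put $Q(a)=\sum_{T<t\le n}q_T(a-\zeta_t)$, which is at most $Cn$. Uniformly over $a$ and intervals $I\subset[a-4R,a+4R]$,
$$\Lambda(I):=\sum_{T<t\le n}P(x_t\in I\mid\mathcal F_{t-T})=(1+o(1))|I|Q(a)+o(1). \tag{4.5}$$

If $Z_i$ are adapted indicators with conditional means $\pi_i$, then
$$E\exp\Big\{\lambda\sum Z_i-(e^\lambda-1)\sum\pi_i\Big\}\le1\qquad(\lambda\in\mathbb R).$$
Apply this with $\lambda=\pm1/\log n$ to each residue class of $t$ modulo $T$. Outside an event of probability $2Te^{-\log^2n}$,
$$|N_n(I)-\Lambda(I)|\le\Lambda(I)/\log n+T\log^3n+T. \tag{4.6}$$
By a union bound, (4.6) holds with probability $1-O(n^{-2})$ for all intervals with endpoints in $n^{-2}\mathbb Z\cap[-2n^2,2n^2]$. Also $P(|x_n|>n^2)=O(n^{-2})$.

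Take $a=x_n$ in (4.5), and approximate any $I\subset[x_n-3R,x_n+3R]$ from inside and outside by such intervals. This gives
$$N_n(I)=(1+o(1))|I|Q(x_n)+O(n^{2\epsilon/5}).$$
The case $I=[x_n-1,x_n+1]$ gives $A_n=(1+o(1))Q(x_n)+O(n^{2\epsilon/5})$. Since $|I|\le6R$, (4.3) follows. $\square$

**LEMMA 4.2.** *Almost surely, the set $\{a:L(a)>0\}$ has Lebesgue measure $\Gamma$.*

*Proof.* Fix $t\ge0$ and an integer $J$. For $J<j\le2J$, let $I_j=[t+2^{-j},t+2^{1-j}]$ and
$$X_j=2^{j(2-d)}\int L(I_j,a)^2da,\qquad Y_j=2^{jd}\sup_{0\le s\le2^{1-j}}|G_{t+s}-G_t| .$$

Use the moving average representation of $G$. Given the driving Brownian motion up to the left endpoint of $I_j$, the increment $G_{s'}-G_s$ is Gaussian with variance at least $c|s'-s|^{2d}$ for $s,s'\in I_j$. Mollifying the occupation density, we see that the conditional mean of $\int L(I_j,a)^2da$ is at most $C\iint_{I_j^2}|s-s'|^{-d}ds\,ds'$. So the conditional mean of $X_j$ is at most $C$.

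The $I_j$ do not overlap. By successive conditioning, the probability that at least $J/2$ of the $X_j$ exceed $M$ is therefore at most $2^J(C/M)^{J/2}$ for $M\ge C$.

Next, $\sum_jY_j$ has mean at most $CJ$. It is the supremum of the centred Gaussian variables $\sum_j\pm2^{jd}(G_{t+t_j}-G_t)$ over all signs and $0\le t_j\le2^{1-j}$. Since $d\ge1/2$, we have $0\le EG_sG_{s'}\le Cs\,(s')^{2d-1}$ for $0\le s\le s'$. Terms $i$ and $j$ thus have covariance at most $C2^{-(1-d)|i-j|}$ in absolute value, and each of these Gaussian variables has variance at most $CJ$. Borell's inequality gives $P(\sum_jY_j\ge MJ/2)\le8^{-J}$ for large $M$.

For a large constant $M$, we conclude that with probability at least $1-2\cdot8^{-J}$ some $j\in(J,2J]$ has $X_j\le M$ and $Y_j\le M$. By the Borel–Cantelli lemma, almost surely this holds for all large $J$ and all $t\in4^{-J}\mathbb Z\cap[0,1]$.

Take any $s\in[0,1)$. Choose such a $t$ with $t\le s<t+4^{-J}$, and the corresponding $j$. For large $J$, $I_j\subset[0,1]$. By the Cauchy–Schwarz inequality, $\{a:L(I_j,a)>0\}$ has measure at least
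$$|I_j|^2\Big/\int L(I_j,a)^2da\ \ge\ 2^{-jd}/M.$$
Up to a null set, it lies within $2M2^{-jd}$ of $G_s$. Hence $\{L>0\}$ has positive upper density at $G_s$.

No point of $G([0,1))$ is therefore a density point of $\{L=0\}$. By Lebesgue's density theorem, $L>0$ almost everywhere on the range of $G$. Off the range, $L=0$. $\square$

For the next two lemmas, let $U$ be uniform on $[0,1)$ and independent of everything else. Partition the line into the cells $[j-U,j+1-U)$, $j\in\mathbb Z$. Let $D_t$ be the number of $s\le t$ for which $x_s$ lies in the cell of $x_t$. Then $1\le D_n\le2A_n$. Put also
$$\Delta(v)=1\wedge\min_{t\le n}|v-x_t|,\qquad \Delta_n=\Delta(x_{n+k}).$$

The position of $x_n$ within its cell is uniform and independent of $\{\eta_j\}$. By stationarity of $\xi_t$,
$$D_n=_D\sum_{j=0}^{n-1}\mathbf 1\Big\{0\le U-\sum_{i=1-j}^{0}\xi_i<1\Big\},\qquad \Delta_n=_D1\wedge\min_{0\le j<n}\Big|\sum_{i=1-j}^k\xi_i\Big|.$$
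So $D_n$ is stochastically increasing in $n$, and $\Delta_n$ is stochastically decreasing.

**LEMMA 4.3.** *There is a constant $C$ such that, for every $0<\alpha<1$ and all sufficiently large $n$,*
$$E\big[(D_n^{-1}+A_n^{-1}+\Delta_n)\mathbf 1\{A_n\le n^\alpha\}\big]\le C\alpha r_n .$$

*Proof.* Put $\ell=n^\alpha$. At successive visits to a cell, $D_t$ takes the values $1,2,3,\dots$. At most $\Gamma_n+2$ cells are visited by time $n$. By monotonicity,
$$E[D_n^{-1}\mathbf 1\{D_n\le2\ell\}]\le\frac1n\sum_{t\le n}E[D_t^{-1}\mathbf 1\{D_t\le2\ell\}]\le\frac{(E\Gamma_n+2)(1+\log2\ell)}n .$$
Since $D_n\le2A_n$, this and (4.1) handle the first two terms.

For the third we use a packing argument, as in Kulkarni and Posner (1995). Fix $r<1$. Within a residue class of $t$ modulo $k$, the points $x_{t+k}$ with $\Delta_t>r$ are more than $r$ apart. Hence at most $k(1+\Gamma_{n+k}/r)$ indices $t\le n$ have $\Delta_t>r$. Integrating over $r\in(1/\ell,1)$ and using monotonicity gives
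$$E(\Delta_n-1/\ell)_+\le k(1+E\Gamma_{n+k}\log\ell)/n .$$
Finally, $\Delta_n\le(\Delta_n-1/\ell)_++A_n^{-1}$ when $A_n\le\ell$. $\square$

**LEMMA 4.4.** $EA_n^{-1}\sim r_n$.

*Proof.* Let $n_j$ be the number of observations in cell $j$ up to time $n$. Then
$$S_n:=\sum_{t\le n}D_t^{-1}=\sum_j\sum_{i=1}^{n_j}i^{-1}.$$
For an occupied cell, the inner sum is at most $1+\log n_j\le\log e_n+n_j/e_n$. Thus
$$ES_n\le(E\Gamma_n+2)\log e_n+s_n.$$

For $\delta>0$, the inner sum is at least $\log(\delta e_n)$ when $n_j>\delta e_n$. Averaging over $U$ gives
$$E\#\{j:n_j>\delta e_n\}=s_n\int P\big\{N_n([s_na,s_na+1))>\delta e_n\big\}\,da .$$
By (4.2) and Fatou's lemma, the lower limit of the integral is at least $\int P(L(a)>\delta)\,da$. By Lemma 4.2, this tends to $E\Gamma$ as $\delta\downarrow0$.

Combining the two bounds with (4.1),
$$\sum_{t\le n}ED_t^{-1}\sim(1-d)\,E\Gamma\,s_n\log n .$$
The right side is regularly varying with index $d$, and $ED_t^{-1}$ is nonincreasing. The monotone density theorem (Bingham, Goldie and Teugels, 1987, Theorem 1.7.2) gives $ED_n^{-1}\sim r_n$.

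Apply Lemma 4.1 with $\epsilon=\alpha/2$. On $\Omega_n\cap\{A_n>n^\alpha\}$, $D_n/A_n\to1$ uniformly. By Lemma 4.3, the complement contributes at most $C\alpha r_n+O(n^{-2})$ to either expectation. Let $\alpha\downarrow0$. $\square$

The last lemma bounds the forecast weights for an arbitrary design and bandwidth.

**LEMMA 4.5.** *Let $x_1,\dots,x_n$ be distinct, let $h>0$, and let $K$ be as in **A3**. Let $f$ be a probability density bounded by $M\ge1$. Then the weights $w_t=\int W_t(v)f(v)\,dv$ satisfy*
$$\sum_tw_t^2\le CM\int\Delta(v)f(v)\,dv,$$
*where $C$ is an absolute constant.*

*Proof.* Relabel the points in increasing order. Let $V_i$ be the set of $v$ whose nearest point is $x_i$, and put $f_i=\int_{V_i}f$. Let $w_i^*$ be the largest average of $w$ over a block of consecutive indices containing $i$. The Hardy–Littlewood inequality gives $\|w^*\|_2\le C\|w\|_2$.

There is a finite measure $\nu$ on $(0,1]$ such that
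$$K(u)=\int\mathbf 1\{|u|\le r\}\,\nu(dr). \tag{4.7}$$
If $v\in V_i$, every interval centred at $v$ that contains a design point contains $x_i$. By (4.7), $\sum_tW_t(v)w_t\le w_i^*$. This also holds when the nearest neighbour rule applies. Integrating against $f$,
$$\|w\|_2^2\le\sum_if_iw_i^*\le C\Big(\sum_if_i^2\Big)^{1/2}\|w\|_2 .$$

At most half of the mass $f_i$ lies within $f_i/(4M)$ of $x_i$. Hence $\int_{V_i}\Delta f\ge f_i^2/(8M)$, and summing over $i$ completes the proof. $\square$

### 4.1 Proof of Theorem 2.1

The upper bound follows from (2.5) with $\hat z_t=z_t$. We prove the lower bound.

Fix $\omega>0$ and a smooth function $0\le\psi\le1$ supported in $(0,1)$. Put $\psi_j(x)=\psi(x/\omega-j)$ and $I_j=[j\omega,(j+1)\omega)$. Take the prior $m=\sum_j\vartheta_j\psi_j$, independent of $\{\eta_j\}$ and $\{u_t\}$. The $\vartheta_j$ are iid with density $c_0^{-1}\cos^2\{\pi\vartheta/(2c_0)\}$ on $[-c_0,c_0]$, whose Fisher information is $i_0=\pi^2/c_0^2$. For small $c_0$ the prior is supported in $\mathcal S(q,c)$.

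We have $\theta_n=\sum_j\lambda_j\vartheta_j$, where $\lambda_j=\int\psi_jp_n$. Because the $\psi_j$ have disjoint supports, the $\vartheta_j$ are independent given $\mathcal I_n$. Given $\mathcal F_n$, the Fisher information of the data for $\vartheta_j$ is at most $N_n(I_j)/\sigma_0^2$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of a scalar parameter below by the reciprocal of the sum of the prior and expected sample information. Applying it to each $\vartheta_j$, conditionally on $\mathcal F_n$, gives for every forecast
$$E[(\tilde y-\theta_n)^2\mid\mathcal F_n]\ge\sum_j\frac{\sigma_0^2\lambda_j^2}{\sigma_0^2i_0+N_n(I_j)} . \tag{4.8}$$

Fix $0<\alpha<1$ and apply Lemma 4.1 with $\epsilon=\alpha/2$. On $\Omega_n\cap\{A_n>n^\alpha\}$, the denominator in (4.8) is $(1+o(1))\omega A_n$, uniformly over $I_j\subset[x_n-3R,x_n+3R]$. Since $|z_n-x_n|\le R/2$, the remaining $\lambda_j$ sum to $o(1)$. The right side of (4.8) is thus at least
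$$\sigma_0^2A_n^{-1}\Big\{\omega^{-1}\sum_j\lambda_j^2-o(1)\Big\}.$$

Let $\bar p$ equal $\lambda_j/\omega$ on $I_j$, so that $\|\bar p\|_2^2=\omega^{-1}\sum_j\lambda_j^2$. Then
$$\Big|\bar p(v)-p_n(v)\int\psi\Big|\le\omega^{-1}\int_{|w|\le\omega}|p_n(v+w)-p_n(v)|\,dw .$$
Minkowski's inequality gives, whatever the value of $z_n$,
$$\|\bar p\|_2\ge\|p\|_2\int\psi-2\sup_{|w|\le\omega}\|p(\cdot+w)-p\|_2 .$$
Given $\delta>0$, we can therefore choose $\psi$ and $\omega$ so that $\|\bar p\|_2^2\ge(1-\delta)\int p^2$.

By Lemmas 4.3 and 4.4, the Bayes risk is at least
$$(1-\delta-o(1))(1-C\alpha)\,\sigma_0^2r_n\int p^2.$$
It bounds the minimax risk from below, and $\alpha$ and $\delta$ are arbitrarily small. $\square$

### 4.2 Proof of Theorem 2.2

We may assume $\rho<1/2$. Put $\lambda=\rho-1/(4\beta)>0$. Fix $0<\alpha<\min(1/4,\lambda)$, and apply Lemma 4.1 with $\epsilon=\alpha(1-\gamma')/2$. Then $R\le n^\lambda$. Constants $C$ below do not depend on $\alpha$ or on $m\in\mathcal H(\beta,B)$, and bounds are for large $n$.

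*Step 1: the estimated predictive density.* Let $F_n$ be the distribution function of $p_n$. Let $\hat F_n$ be the empirical distribution function of the points $\hat z_n+x_{t+k}-\hat z_t$, $t\in\mathcal T$.

The errors $x_{t+k}-z_t$ are iid with density $p$ within each residue class modulo $k$. The Dvoretzky–Kiefer–Wolfowitz inequality, **A4** and the boundedness of $p$ give
$$\|\hat F_n-F_n\|_\infty\le Cn^{-\rho} \tag{4.9}$$
outside an event of probability $O(n^{-1/2})$. Let $\Omega_n'$ be the part of $\Omega_n$ on which (4.9) holds. For the rest of this step we work on $\Omega_n'$.

Write $K_b=b^{-1}K(\cdot/b)$ and $\hat p=K_b*d\hat F_n$, so that $\hat y_n=\int\hat m\,\hat p$. Since $K_b$ has total variation $2K(0)/b$, (4.9) gives $\|\hat p-K_b*p_n\|_\infty\le Cn^{-\lambda}$. Both functions are probability densities, so their $L^2$ distance also tends to zero. Hence
$$\|\hat p\|_\infty\le C,\qquad\int\hat p^{\,2}\le\int p^2+o(1). \tag{4.10}$$

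As $p$ has all moments, $F_n$ gives mass $O(n^{-2})$ to the complement of $[x_n-R,x_n+R]$. By (4.9), $\hat F_n$ gives it mass at most $Cn^{-\rho}$. With $J=[x_n-2R,x_n+2R]$, it follows that
$$\int_{J^c}\hat p\le Cn^{-\rho}. \tag{4.11}$$

For $g\in\mathcal H(\beta,B)$, the function $g_b=K_b*g$ satisfies $|g_b-g|\le Bb^\beta$ and $|g_b'|\le Cb^{\beta-1}$. We have
$$\int g(\hat p-p_n)=\int g_b\,d(\hat F_n-F_n)+\int(g_b-g)\,dF_n.$$
Integrating by parts on $[x_n-R,x_n+R]$ gives
$$\Big|\int g(\hat p-p_n)\Big|\le Cn^{-\rho}(1+Rb^{\beta-1})+Bb^\beta\le Cn^{-1/4}. \tag{4.12}$$
This applies in particular to $g=m$ and $g=B\Delta$.

*Step 2: decomposition.* The weights $w_t=\int W_t\hat p$ are nonnegative, sum to one and are $\mathcal F_n$-measurable. By **A2**,
$$E[(\hat y_n-\theta_n)^2\mid\mathcal F_n]=\sum_tw_t^2\sigma^2(x_t)+\mathcal B_n^2,\qquad\mathcal B_n=\sum_tw_tm(x_t)-\theta_n . \tag{4.13}$$
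This never exceeds $\sigma_0^2+4B^2$. The complement of $\Omega_n'$ therefore contributes $O(n^{-1/2})=o(r_n)$ to the risk.

*Step 3: short sojourns.* Consider $\Omega_n'\cap\{A_n\le n^\alpha\}$. For every $v$,
$$\Big|\sum_tW_t(v)m(x_t)-m(v)\Big|\le Bh^\beta+2B\Delta(v)^\beta .$$
Since $2\beta>1$, Jensen's inequality and (4.12) give
$$\mathcal B_n^2\le C\Big(h^{2\beta}+\int\Delta\hat p+n^{-1/2}\Big).$$
The $x_t$ are almost surely distinct, so Lemma 4.5 and (4.10) give $\sum_tw_t^2\le C\int\Delta\hat p$. By (4.12),
$$\int\Delta\hat p\le E(\Delta_n\mid\mathcal F_n)+Cn^{-1/4}.$$

On this event $n^{-1/4}\le A_n^{-1}$, and $h^{2\beta}\le CA_n^{-1}$ by **A3**. Thus (4.13) is at most $C\{A_n^{-1}+E(\Delta_n\mid\mathcal F_n)\}$. By Lemma 4.3, the event contributes at most $C\alpha r_n$.

*Step 4: long sojourns.* Consider $\Omega_n'\cap\{A_n>n^\alpha\}$. Here $hA_n\ge c_1n^{2\epsilon}$. By (4.3) and (4.7), uniformly in $v\in J$,
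$$\sum_tK[(x_t-v)/h]=\int N_n([v-rh,v+rh])\,\nu(dr)=(1+o(1))hA_n .$$
Consequently $\int_JW_t(v)\,dv\le(1+o(1))A_n^{-1}$ for every $t$.

Put $w_t'=\int_JW_t\hat p$. The Cauchy–Schwarz inequality and $\sum_tW_t=1$ give
$$\sum_t(w_t')^2\le\sum_t\int_JW_t\int_JW_t\,\hat p^{\,2}\le\frac{1+o(1)}{A_n}\int\hat p^{\,2} .$$
By (4.11), $\sum_t|w_t-w_t'|\le Cn^{-\rho}$. Since $\rho>1/4$, (4.10) now yields
$$\sum_tw_t^2\le\frac{1+o(1)}{A_n}\int p^2+O(n^{-1/2}).$$

The nearest neighbour rule is never used on $J$. So (4.11), (4.12) and $2\beta\gamma>1$ give
$$\mathcal B_n^2\le C(h^{2\beta}+n^{-1/2})=o(1)A_n^{-1}+O(n^{-1/2}).$$
By Lemma 4.4, this event contributes at most $(1+o(1))\sigma_0^2r_n\int p^2$. Letting $\alpha\downarrow0$ proves (2.5).

*Step 5: constant variance.* Steps 2–4 also show that $\sup_mE\mathcal B_n^2=o(r_n)$. If $\sigma(x)\equiv\sigma_0$, then uniformly in $m$,
$$\mathcal E_n(\hat y_n,m)=\sigma_0^2E\sum_tw_t^2+o(r_n).$$
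The first term depends neither on $m$ nor on the law of $\{u_t\}$. Taking Gaussian errors, the lower bound of Section 4.1 and (2.5) show that it is asymptotic to $\sigma_0^2r_n\int p^2$. $\square$

### 4.3 Verification of A4

Fix a small $\epsilon>0$. Each probability bound below holds outside an event of probability $O(n^{-1})$, by Markov's inequality with a sufficiently high moment.

First, $\max_{t\le n}|\xi_t|\le n^\epsilon$. Next, for a linear process with absolutely summable coefficients, Burkholder's inequality shows that each sample autocovariance has error $O(n^{-1/2})$ in every $L^q$. That error is therefore at most $n^{-1/2+\epsilon}$.

If $\xi_t$ is a causal autoregression of known order, the Yule–Walker estimates have error $O(n^{-1/2+\epsilon})$. Now $z_t-x_t$ is a linear combination of finitely many recent increments, with coefficients that are smooth in the parameters. Substituting the estimates gives $\max_{n/2\le t\le n}|\hat z_t-z_t|\le Cn^{-1/2+2\epsilon}$.

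Suppose instead that $\xi_t$ is fractional noise of order $\delta=d-1/2\in(0,1/2)$. The difference $\xi_t-\xi_{t-1}$ has summable moving average coefficients and first autocorrelation $(\delta-1)/(2-\delta)$. Inverting the sample autocorrelation estimates $\delta$ with error $O(n^{-1/2+\epsilon})$.

The autoregressive coefficients $\pi_j(\delta)$ are $O(j^{-1-\delta})$, and their derivatives are summable uniformly near $\delta$. Compute $\hat z_t$ by $k$ steps of the autoregressive recursion, using the estimate of $\delta$ and setting presample increments to zero. Estimation of $\delta$ contributes $O(n^{-1/2+2\epsilon})$. For $t\ge n/2$, the omitted presample terms have variance at most
$$C\sum_{i,j\ge n/2}(ij)^{-1-\delta}(1+|i-j|)^{2\delta-1}=O(n^{-1}).$$
They are linear in the $\eta_j$, so their maximum over $n/2\le t\le n$ is $O(n^{-1/2+\epsilon})$.

In both cases **A4** holds with any $\rho\in(1/(4\beta),1/2)$. $\square$
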